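# Count-Free Graph Exploration at the Minimax Rate for Multi-agent Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ agents that learn in parallel copies of a discounted Markov decision process and communicate over a graph. Zhaikhan and Sayed proposed to guide exploration by the variance of neighbouring estimates instead of by visit counts. They established convergence, without a rate, for an idealized rule that the agents cannot compute. We show that the observed neighbourhood variance supports exploration at the optimal rate once it is placed inside the consensus step. The resulting algorithm is model-free and fully decentralized, and it uses no visit counts, not even in its step sizes. With $S$ states, $A$ actions and discount factor $\gamma$, its regret per agent after $T$ steps is $\widetilde O\big(\sqrt{SAT/(K(1-\gamma)^3)}\big)$ on every connected graph, up to an additive term that is polylogarithmic in $T$. We prove a matching lower bound that holds even for centralized learners. We also obtain a polylogarithmic gap-dependent bound and, with restarts, almost sure convergence to an optimal policy. One real number per step from each agent is enough communication.

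## I. Introduction

A reinforcement learning (RL) agent produces its own data. It has to use what it already knows, which is *exploitation*, and it has to try actions whose worth is still uncertain, which is *exploration*. The sharpest guarantees for exploration come from counting how often each state-action pair has been visited. In a network, these counts are scattered among the agents and have to be gathered.

Zhaikhan and Sayed [1] suggested a different signal for multi-agent RL (MARL): an agent should explore where its neighbours disagree. Their main theorem states that the resulting graph exploration algorithm (GEA) converges to the optimal policy. It leaves three matters open. First, it concerns a behavioral policy defined through a conditional expectation of the neighbourhood variance, whereas agents only observe a sample value. Second, it gives no rate. Third, it does not show that more agents learn faster.

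In this work we address all three. Writing $H=1/(1-\gamma)$, we give an algorithm that uses the observed variance and has regret per agent

$$\widetilde O\left(\sqrt{\frac{SAH^3T}{K}}+\frac{SAH^6}{K}+\tau SAH^4\right),$$

where $\tau$ is a mixing time of the graph. The leading term does not depend on the graph. Up to logarithms, it cannot be improved by a central learner that sees all the data and is allowed to count.

The key change is where the variance enters. Each agent replaces its estimate by the neighbourhood mean *plus a multiple of the neighbourhood variance*. Sampling noise creates disagreement, and this rule turns the disagreement into an upward correction while averaging it away. We show that the accumulated correction has the size required by a Bernstein inequality, on every connected graph and already for two agents.

Our algorithm is therefore a modification of GEA. Some modification, or an extra assumption, is needed, as an example in Sec. III-A shows. Like the theorem of [1], our results concern finite state and action spaces.

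## II. Related Work

Apart from [1], the closest work on graphs is by Lidard, Madhushani and Leonard [2]. They treat episodic problems with count-based bonuses. Their bound involves a clique covering number and is not optimal in the horizon. The cooperative methods of [3], [4] synchronize through a server. So do the federated Q-learning methods of [5], [6], which are nearly optimal for episodic problems and rely on counts. The networked speedup in [7] concerns estimation error rather than regret. For bandits, centralized regret plus an additive network term was obtained in [8].

For one agent in a discounted problem, the optimal regret $\widetilde O(\sqrt{SAH^3T})$ was attained with a model in [9] and without one in [10]. The latter result applies once $T\gtrsim SAH^{13}$, and it also covers a stationary-policy notion of regret that we do not study. A gap-dependent logarithmic bound appears in [11]. All three use counts.

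The closest work on avoiding counts is by Cassel and Rosenberg [12], who obtain optimal regret from quantiles of an ensemble. Their method is for a single agent in an episodic problem. It stores empirical transition models, and it still uses batch sizes to route and normalize samples. For classical discounted Q-learning without bonuses, [13] proves regret close to $T^{9/10}$. We know of no earlier algorithm that reaches the minimax rate with neither counts nor a model.

We borrow several tools:

- adapt-then-combine diffusion [14] and log-sum-exp consensus [15];
- running a grid of learning rates, as in online learning [16];
- the reference-advantage decomposition [17] and its settling rule based on a lower estimate [18], [10];
- concentrating on the latest $1/H$ fraction of samples [19], clipping [20], and the total variance argument [21].

The lower bound adapts the construction of [22]. The new ingredient is the variance-corrected combination step, together with the confidence bound that it yields (Lemma 1).

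## III. Markov Decision Process (MDP)

Each of $K\ge2$ agents moves in its own copy of an MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$, with $S=|\mathcal S|$, $A=|\mathcal A|$ and $H\triangleq1/(1-\gamma)$. Initial states are arbitrary, and there are no resets. The agents are the nodes of an undirected graph, and the neighbourhood $\mathcal N_k$ includes $k$.

We write $x=(s,a)$ and $x_{k,n}=(s_{k,n},a_{k,n})$. Let $\mathcal F_n$ be the history of the network up to and including the actions at time $n$. Given $\mathcal F_n$, the states $s_{k,n+1}\sim\mathcal P(\cdot|x_{k,n})$ are independent, and agent $k$ receives $r_{k,n}=r(x_{k,n},s_{k,n+1})$.

For a function $f(x,s')$ or $f(s')$, we denote by $P_xf$ and $\mathbb V_xf$ its mean and variance under $s'\sim\mathcal P(\cdot|x)$. The optimal values satisfy

$$Q^\star(x)=P_x(r+\gamma V^\star),\qquad V^\star(s)=\max_aQ^\star(s,a).$$

### A. Q-learning with graph exploration

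In GEA, each agent runs Q-learning from random initial values. It acts by a Boltzmann policy that becomes greedy when the expected neighbourhood variance vanishes [1, Sec. IV-A].

Substituting the observed variance can fail under the assumptions of [1]. Take one state and two actions with rewards $0$ and $1$. Let the initial values be uniform on $\{-1,1\}$, and let the agents use the same step sizes in $(0,1]$. With probability $4^{-K}$, every agent starts from $(1,-1)$. The observed variance then stays zero and the first estimate stays nonnegative. The better action is never tried.

### B. Performance measure

Let $\Delta(s,a)\triangleq V^\star(s)-Q^\star(s,a)$, and let $\Delta_{\min}$ be the smallest positive gap. If there is none, every policy is optimal.

**Definition 1 (Regret).** The regret per agent is

$$\mathrm{Regret}(T)\triangleq\frac HK\sum_{k=1}^K\sum_{n=0}^{T-1}\Delta(x_{k,n}).$$

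To see why this is a loss of return, put $\ell_{k,n}=\mathbb E[V^\star(s_{k,n})-\sum_{j\ge0}\gamma^jr_{k,n+j}]\in[0,H]$. Then $\ell_{k,n}=\mathbb E\Delta(x_{k,n})+\gamma\ell_{k,n+1}$. Summing shows that $\mathbb E\,\mathrm{Regret}(T)$ is within $H^2$ of $K^{-1}\sum_{k,n}\ell_{k,n}$, which is the expected regret of [9] averaged over the agents.

## IV. Exploration Strategy

The agents use a doubly stochastic matrix $W=[w_{k\ell}]$ with $w_{k\ell}=0$ for $\ell\notin\mathcal N_k$, and an integer $\tau$ specified in Assumption 1. For a horizon $T\ge2$ and $\delta\in(0,1)$, set

$$\iota\triangleq\ln(10SAKT^4/\delta).$$

### A. The variance bonus

Suppose the network wishes to track $P_xf_n$ from above, for targets $f_n(x,s')\in[0,H]$. A *filter* with constant parameters $(\alpha,\lambda)$ keeps one table $q_{k,n}$ at each agent, starting from $q_{k,0}\equiv H$. Agent $k$ first takes a Q-learning step on its own sample:

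$$\psi_{k,n}(x)=q_{k,n}(x)+\alpha\big(f_n(x,s_{k,n+1})-q_{k,n}(x)\big)\,\mathbb I(x=x_{k,n}).\tag{1}$$

It then computes the mean and variance over its neighbourhood, entry by entry, and combines them:

$$\bar\psi_{k,n}=\sum_{\ell\in\mathcal N_k}w_{k\ell}\psi_{\ell,n},\qquad\sigma^2_{k,n}=\sum_{\ell\in\mathcal N_k}w_{k\ell}(\psi_{\ell,n}-\bar\psi_{k,n})^2,$$

$$q_{k,n+1}=\bar\psi_{k,n}+\lambda\sigma_{k,n}^2.\tag{2}$$

No single choice of $(\alpha,\lambda)$ suits all pairs. The agents therefore run one filter for each point of the grid

$$\alpha=2^{-i},\qquad\lambda=\frac{2^{-h}}{40K\tau\alpha H},\qquad 0\le h\le i\le\lceil\log_2T\rceil,\tag{3}$$

where $h$ and $i$ are integers. They keep the smallest output:

$$U_{k,n}(x)\triangleq\min\Big\{H,\ \min_{(\alpha,\lambda)}\big[q^{\alpha,\lambda}_{k,n}(x)+\zeta_\lambda\big]\Big\},\qquad\zeta_\lambda\triangleq\frac{101\iota}{K\lambda}.\tag{4}$$

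The offset $\zeta_\lambda$ is the same for all states, actions and times. Within a filter, the only bonus that depends on the data is $\lambda\sigma_{k,n}^2$. The tables do reflect how often a pair has been tried, as the variance in [1] does. However, no step size, bonus or trigger is computed from a visit counter.

### B. Value tables and behavioral policy

Each agent holds an upper table $\overline Q_n$, a lower table $\underline Q_n$ and a reference $R_n$. Initially $\overline Q_0\equiv H$, $\underline Q_0\equiv0$ and $R_0\equiv H$. These tables will be identical across agents. Define

$$V_n(s)=\max_a\overline Q_n(s,a),\qquad\underline V_n(s)=\max_a\underline Q_n(s,a),\qquad B_n=V_n-\underline V_n.$$

Construction (1)–(4) is applied to three targets, with outputs $U^1,U^2,U^3$:

$$f^1_n=r+\gamma R_n,\qquad f_n^2=H-\gamma(R_n-V_n),\qquad f_n^3=H-r-\gamma\underline V_n.\tag{5}$$

The tables change only at multiples of $\tau$. At such a time $n$, agent $k$ forms the upper proposal $(U^1_{k,n}+U^2_{k,n}-H)_+$ and the lower proposal $H-U^3_{k,n}$. In each of the next $\tau$ steps, it replaces them by their neighbourhood minimum and maximum, respectively. Since $\tau$ is at least the diameter of the graph, every agent can then set

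$$\begin{aligned}\overline Q_{n+\tau}&=\min\big\{\overline Q_n,\ \min_k(U^1_{k,n}+U^2_{k,n}-H)_+\big\},\\ \underline Q_{n+\tau}&=\max\big\{\underline Q_n,\ \max_k(H-U^3_{k,n})\big\},\\ R_{n+\tau}(s)&=\begin{cases}V_{n+\tau}(s),&B_n(s)>2,\\R_n(s),&\text{otherwise.}\end{cases}\end{aligned}\tag{6}$$

Both $V_n$ and $B_n$ are nonincreasing in $n$. Thus $R_n(s)=V_n(s)$ up to and including the first time that $B_n(s)\le2$, and $R_n(s)$ is frozen afterwards. For rewards in $[0,1]$, it follows that on every sample path *each target in (5) takes values in $[0,H]$ and is nonincreasing in $n$*.

**Algorithm 1: Multi-agent Q-learning with variance-corrected diffusion.**

For $n=0,\dots,T-1$, every agent $k$ does the following.

1. If $n$ is a positive multiple of $\tau$, install the tables (6).
2. If $n$ is a multiple of $\tau$, form new proposals from (4).
3. Play $a_{k,n}\in\arg\max_a\overline Q_n(s_{k,n},a)$ and observe $r_{k,n}$ and $s_{k,n+1}$.
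4. Apply (1) to every filter of every target.
5. Exchange the values $\psi$ and the proposals with the neighbours. Apply (2), and take the neighbourhood minimum and maximum of the proposals.

For unlimited operation we use a *restarted version*. Epoch $m=1,2,\dots$ runs Algorithm 1 afresh from the current states, with $T=2^m+m^3$ and $\delta=2^{-m}$. In the last $m^3$ steps of the epoch, actions are drawn uniformly at random. We denote the final upper table of the epoch by $\widehat Q^{(m)}$.

## V. Analysis and Discussions

Below, $C$ denotes a universal constant that may change from line to line. We use the following assumptions.

**Assumption 1 (Network).** Every entry of $W^\tau$ is at least $1/(2K)$.

**Assumption 2 (Rewards).** Rewards lie in $[0,1]$.

**Assumption 3 (Transition probability).** Every state can be reached from every other state, with positive probability, under some sequence of actions.

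Assumption 1 can be met on every connected graph. Lazy Metropolis weights give $\rho\triangleq\|W-\mathbf 1\mathbf 1^{\mathsf T}/K\|_2<1$, and any $\tau\ge\ln(2K)/(1-\rho)$ works. A disconnected graph without isolated nodes can be treated component by component. Assumption 2 is a normalization of bounded rewards. Assumption 3 is the reachability condition of [1], and only the last claim below needs it.

**Theorem 1 (Convergence to the optimal policy at the optimal rate).** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 satisfies both*

$$\mathrm{Regret}(T)\le C\iota\sqrt{\frac{SAH^3T}{K}}+C\iota^3SA\Big(\frac{H^6}K+\tau H^4\Big)\tag{7}$$

*and*

$$\mathrm{Regret}(T)\le C\iota^3SA\Big(\frac{H^5}{K\Delta_{\min}}+\tau H^3\Big).\tag{8}$$

*Almost surely, the restarted version plays $O(\ln^4n)$ suboptimal actions in its first $n$ steps. If Assumption 3 also holds, then almost surely $\widehat Q^{(m)}\to Q^\star$, and for all large $m$ every greedy policy of $\widehat Q^{(m)}$ is optimal at every state.*

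*Proof.* See Appendix A. Visit counts appear in the argument, although the agents never compute them. ∎

The theorem rests on the next lemma. It says that (4) acts as a Bernstein confidence bound built from the samples of the whole network, simultaneously over every time window that ends at the present. Let $N_{t,n}(x)$ be the number of visits to $x$, by all agents, at times $t,\dots,n-1$.

**Lemma 1 (Confidence bounds without counts).** *Let Assumptions 1 and 2 hold, and let the actions be chosen by any nonanticipating rule. With probability at least $1-\delta/2$, the following holds for each target $f$ in (5) and its output $U$. For all $k$, $x$ and $n<T$,*

$$U_{k,n}(x)\ge P_xf_n.\tag{9}$$

*Moreover, for all $t<n$ with $N=N_{t,n}(x)\ge1$, and with $v=\max_{t\le j<n}\mathbb V_xf_j$,*

$$U_{k,n}(x)\le P_xf_t+C\Big(\iota\sqrt{\frac vN}+\frac{\iota^2K\tau H}{N}\Big).\tag{10}$$

*Proof.* See Appendix B. ∎

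**Theorem 2 (Lower bound).** *Let $S,A\ge2$, $\gamma\ge1/2$ and $KT\ge SAH$. For every algorithm, centralized or not, there are an initial distribution and an MDP satisfying Assumptions 2 and 3 for which*

$$\mathbb E\,\mathrm{Regret}(T)\ge10^{-3}\sqrt{SAH^3T/K}.$$

*Proof.* See Appendix C. ∎

Hence (7) is optimal, up to logarithms, whenever $T\ge SA(H^9/K+K\tau^2H^5)$. In this range, the time needed to reach a given regret per step falls in proportion to $1/K$. We do not claim that the additive term in (7) is optimal.

### A. Memory and communication

Each agent stores $O(SA\ln^2T)$ numbers, and Algorithm 1 as listed transmits $L=O(SA\ln^2T)$ of them per step. The transmissions can be spread over time without changing the leading term.

**Corollary 1 (One scalar per step).** *Suppose the agents exchange the $L$ numbers one per step, in a common cyclic order, and combine only the number just exchanged. Replace $\tau$ by $L\tau$ in the algorithm. Then (7) and (8) hold with $L\tau$ in place of $\tau$.*

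*Proof.* Skipping (2) is the same as applying it with the identity matrix. The proofs use only two properties of the combination matrices: each is doubly stochastic, and their product over a block has entries at least $1/(2K)$. Over a block of $L\tau$ steps that product is $W^\tau$, and each proposal is exchanged $\tau$ times. ∎

## VI. Conclusion

The observed disagreement among neighbours can replace visit counts at only a logarithmic cost in the leading regret term, on any connected graph. The scheme needs a common clock, the number of agents and a bound on the mixing time. Natural next steps are to remove these requirements, to reduce the additive term, and to obtain guarantees under function approximation.

## Appendix A: Proof of Theorem 1

We use one standard concentration tool. If $X_j$ are adapted and $\mathbb E[e^{\theta X_j}\mid\text{past}]\le1$, then Markov's inequality gives $\sum_jX_j\le\iota/\theta$ over any fixed interval, with probability at least $1-e^{-\iota}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, martingale differences with $|X_j|\le1/\theta$ satisfy, with the same probability,

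$$\sum_jX_j\le\theta\sum_j\mathbb E[X_j^2\mid\text{past}]+\iota/\theta.\tag{11}$$

For sums over $(k,n)$, we reveal the transitions one agent at a time.

Number the visits of the network to each pair $x$ in time order, breaking ties by agent index. Let $n_i(x)$ be the time of visit $i$. If $(k,n)$ is visit $i$ to $x=x_{k,n}$, define

$$t_1=n_{\lceil i/2\rceil}(x),\qquad t_2=n_{\lceil(1-\frac1{2H})i\rceil}(x),$$

so that $t_1\le t_2\le n$. Inside a sum over $(k,n)$, the symbols $x,i,t_1,t_2$ refer to that visit. Note that $\sum_{k,n}1/i\le SA\iota$. Finally, put

$$G_n=(B_n-1)_+,\qquad v^\star(x)=\mathbb V_xV^\star,\qquad\Lambda=\iota^2K\tau H^2.$$

**Lemma 2 (Error at one visit).** *On the event of Lemma 1, $\underline Q_n\le Q^\star\le\overline Q_n$ for all $n$. With $e_i=C(\iota H^{3/2}/\sqrt i+\Lambda/i)$, every visit satisfies*

$$(\overline Q_n-Q^\star)(x)\le\gamma P_x(V_{t_2}-V^\star)+e_i,\tag{12}$$

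$$(\overline Q_n-\underline Q_n)(x)\le\gamma P_xB_{t_2}+e_i,\tag{13}$$

$$(\overline Q_n-Q^\star)(x)\le\gamma P_x(V_{t_2}-V^\star)+C\Big[P_xG_{t_1}+\iota\sqrt{\frac{v^\star(x)+H}i}+\frac\Lambda i\Big].\tag{14}$$

*Proof.* By (9), the upper proposals formed at time $n$ are at least $P_x(r+\gamma V_n)$, and the lower ones are at most $P_x(r+\gamma\underline V_n)$. The first claim follows by induction over blocks.

If $i<8K\tau H$, then $8\Lambda/i\ge H$, and (12)–(14) are trivial. Otherwise $n\ge\tau$, and the tables in force at time $n$ incorporate the proposals formed at $n'=\tau\lfloor n/\tau\rfloor-\tau$.

Let $\eta\in\{\frac12,\frac1{2H}\}$. At least $\eta i$ visits have an index between $\lceil(1-\eta)i\rceil$ and $i$. At most $2K\tau\le\eta i/2$ of them occur at times $n',\dots,n$. Therefore

$$N_{t_1,n'}(x)\ge i/4,\qquad N_{t_2,n'}(x)\ge i/(4H).$$

Apply (10) at time $n'$, with $t=t_2$ and $v\le H^2$, to all three targets. Since $f^1+f^2-H=r+\gamma V$ and $f^1+f^2+f^3-2H=\gamma B$, this gives (12) and (13).

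For (14), consider a state $s$ at time $t$. If $B_t(s)\le2$, the reference is frozen and $0\le R_t(s)-V^\star(s)\le2$. Otherwise $R_t(s)=V_t(s)$ and $0\le R_t(s)-V^\star(s)\le B_t(s)\le2G_t(s)$. In both cases, for $j\ge t$,

$$0\le R_t-V_t\le2,\qquad R_t-R_j\le2G_t,\qquad(R_j-V^\star)^2\le4+2HG_t.$$

Hence $\mathbb V_xf^2_j\le1$ for all $j$, and $\mathbb V_xf_j^1\le C(1+v^\star(x)+HP_xG_{t_1})$ for $j\ge t_1$.

Now apply (10) with $t=t_1$ to $f^1$ and with $t=t_2$ to $f^2$. The means contribute

$$P_x(f^1_{t_1}+f^2_{t_2})-H-Q^\star(x)=\gamma P_x(V_{t_2}-V^\star)+\gamma P_x(R_{t_1}-R_{t_2}),$$

and the last term is at most $2P_xG_{t_1}$. The deviation terms take the form in (14) because $\iota\sqrt{HP_xG_{t_1}/i}\le P_xG_{t_1}+\Lambda/i$. ∎

**Lemma 3 (Summation over visits).** *Let $g_n:\mathcal S\to[0,H]$ be $\mathcal F_n$-measurable and nonincreasing in $n$. Write $\langle g\rangle=\sum_{k,n}g_n(s_{k,n})$ and $\Gamma=KSH+4H^2\iota$. With probability at least $1-e^{-\iota}$,*

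$$\gamma\sum_{k,n}P_xg_{t_2}\le\Big(1-\frac1{4H}\Big)\langle g\rangle+\Gamma,\qquad\sum_{k,n}P_xg_{t_1}\le3(\langle g\rangle+\Gamma).\tag{15}$$

*Proof.* Set $g_T=0$. For each agent,

$$\sum_ng_n(s_{k,n+1})-\sum_ng_n(s_{k,n})\le\sum_n\sum_s(g_n-g_{n+1})(s)\le SH.$$

The differences $P_xg_n-g_n(s_{k,n+1})$ have conditional second moment at most $HP_xg_n$. Thus (11) with $\theta=1/(4H^2)$ gives

$$\Big(1-\frac1{4H}\Big)\sum_{k,n}P_xg_n\le\langle g\rangle+\Gamma.$$

For a nonnegative nonincreasing sequence $\phi$ and $\beta\in(0,1]$,

$$\sum_{i=1}^N\phi(\lceil\beta i\rceil)\le\int_0^N\phi(\lceil\beta z\rceil)\,dz\le\frac1\beta\sum_{i=1}^N\phi(i).$$

For each $x$, use this with $\phi(i)=P_xg_{n_i(x)}$ and $\beta\in\{\frac12,1-\frac1{2H}\}$. Both claims follow, since $\gamma\le(1-\frac1{2H})(1-\frac1{4H})^2$ and $2/(1-\frac1{4H})\le3$. ∎

**Proof of Theorem 1.** Let $D=\sum_{k,n}\Delta(x_{k,n})$. We work on the event of Lemma 1, intersected with four further events. Three come from Lemma 3, applied to $G_n$, $(V_n-V^\star)_+$ and $(V_n-V^\star-\Delta_{\min}/2)_+$. The fourth is the use of (11) in Step 3. The total failure probability is at most $\delta/2+4e^{-\iota}\le\delta$.

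Because actions are greedy, each visit $x=(s,a)$ satisfies

$$(\overline Q_n-Q^\star)(x)=\Delta(x)+(V_n-V^\star)(s),\qquad B_n(s)\le(\overline Q_n-\underline Q_n)(x).\tag{16}$$

For $\varepsilon>0$, any inequality $z\le\gamma P_xg+e_i$ implies

$$(z-\varepsilon)_+\le\gamma P_x(g-\varepsilon)_++(e_i-\varepsilon/H)_+.\tag{17}$$

Applying $(y-b)_+\le y^2/(4b)$ to the first term of $e_i$ gives

$$\Gamma+\sum_{k,n}(e_i-\varepsilon/H)_+\le CE(\varepsilon),\qquad E(\varepsilon)\triangleq\iota^3SA\Big(\frac{H^4}\varepsilon+K\tau H^2\Big).\tag{18}$$

*Step 1. The gap-dependent bound.* Take $\varepsilon=\Delta_{\min}/2$ and $g_n=(V_n-V^\star-\varepsilon)_+$. By (16),

$$\big((\overline Q_n-Q^\star)(x)-\varepsilon\big)_+\ge\Delta(x)/2+g_n(s).$$

Apply (17) to (12) and sum, using (15) and (18). This yields $D/2+\langle g\rangle\le\langle g\rangle+CE(\varepsilon)$, which gives (8).

*Step 2. The cost of settling the reference.* Apply (17) to (13) with $\varepsilon=1$. By (15), (16) and (18), $\langle G\rangle\le(1-\frac1{4H})\langle G\rangle+CE(1)$. The second part of (15) then gives

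$$\sum_{k,n}P_xG_{t_1}\le CHE(1).\tag{19}$$

*Step 3. The total variance.* We have $0\le V^\star(s)-\gamma P_xV^\star\le1+\Delta(x)$. Hence

$$v^\star(x)\le P_x[(V^\star)^2]-(\gamma P_xV^\star)^2\le P_x[(V^\star)^2]-V^\star(s)^2+2H(1+\Delta(x)).$$

The differences $P_x[(V^\star)^2]-V^\star(s_{k,n+1})^2$ are bounded by $H^2$ and have conditional variance at most $4H^2v^\star(x)$. By (11) with $\theta=1/(8H^2)$, their sum is at most $\frac12\sum_{k,n}v^\star(x)+8H^2\iota$. The remaining terms $V^\star(s_{k,n+1})^2-V^\star(s_{k,n})^2$ telescope to at most $KH^2$. Therefore

$$\sum_{k,n}(v^\star(x)+H)\le C(HKT+HD+KH^2\iota).\tag{20}$$

*Step 4. The worst-case bound.* Sum (14) over all visits. By (15) and (16), the terms in $V_n-V^\star$ cancel up to $\Gamma$. The bound $\sum_{i\le N}i^{-1/2}\le2\sqrt N$ and the Cauchy–Schwarz inequality give

$$\sum_{k,n}\sqrt{\frac{v^\star(x)+H}{i}}\le2\sqrt{SA\sum_{k,n}(v^\star(x)+H)}.$$

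Together with (19) and (20), this yields

$$D\le C\iota\sqrt{SA(HKT+HD+KH^2\iota)}+CHE(1).$$

Now $C\iota\sqrt{SAHD}\le D/2+C^2\iota^2SAH/2$ and $\iota\sqrt{SAKH^2\iota}\le E(1)$. Hence $D\le C\iota\sqrt{SAHKT}+CHE(1)$. Multiplying by $H/K$ proves (7).

*Step 5. Almost sure behavior.* In this step, constants may depend on the MDP and the network. In epoch $m$ we have $\iota=O(m)$. The first $2^m$ steps coincide with those of an unmodified run. By (8), the epoch therefore contains $O(m^3)$ suboptimal actions, except with probability $2^{-m}$. The Borel–Cantelli lemma and summation over epochs give the bound $O(\ln^4n)$.

Under Assumption 3, there is $p>0$ such that $S$ uniformly random steps visit any given pair with probability at least $p$, whatever the past. For large $m$, let $J=\lfloor\sqrt m\rfloor$. Choose multiples $b_0<\dots<b_J$ of $\tau$ among the last $m^3$ steps, at least $m^{5/2}/2$ apart. By Azuma's inequality, for some $c>0$,

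$$N_{b_j,\,b_{j+1}-\tau}(x)\ge cm^{5/2}\quad\text{for all }x\text{ and }j<J,$$

except with probability $SAJe^{-cm^{5/2}}$.

Put $d_j=\|\overline Q_{b_j}-\underline Q_{b_j}\|_\infty$. Adding (10) over the three targets, as for (13), gives $d_{j+1}\le\gamma d_j+O(m^{-1/4})$. Since $Q^\star$ lies between the two tables,

$$\|\widehat Q^{(m)}-Q^\star\|_\infty\le d_J\le\gamma^JH+O(m^{-1/4}).$$

The failure probabilities are summable in $m$, so $\widehat Q^{(m)}\to Q^\star$ almost surely. Once the error is below $\Delta_{\min}/2$, every greedy action is optimal. ∎

## Appendix B: Proof of Lemma 1

Fix a target, a pair $x$ and a filter. Regard $q_n$ and $\psi_n$ as vectors in $\mathbb R^K$, and write $\operatorname{osc}(y)=\max_ky_k-\min_ky_k$. Set $\omega=10\tau\alpha H$. By (3),

$$K\lambda\omega\le\tfrac14,\qquad\text{and hence}\qquad\lambda\omega\le\tfrac18.$$

**Lemma 4 (Variance and exponential means).** *If $Z$ takes values in an interval of length $\omega$ and $0<\mu\omega\le1/2$, then*

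$$\mathbb EZ+\frac\mu4\mathbb VZ\le\frac1\mu\ln\mathbb Ee^{\mu Z}\le\mathbb EZ+\mu\mathbb VZ.$$

*Proof.* We may assume that $\mathbb EZ=0$. For $|z|\le1/2$ we have $1+z+0.4z^2\le e^z\le1+z+z^2$. Take expectations at $z=\mu Z$. Then use $\ln(1+y)\le y$ for the upper bound, and $\ln(1+y)\ge y/1.1$ on $[0,0.1]$ for the lower bound. ∎

Taking $\mu=\lambda$ and $\mu=4\lambda$ shows that, whenever $\operatorname{osc}(\psi_n)\le\omega$,

$$\frac1\lambda\ln\sum_\ell w_{k\ell}e^{\lambda\psi_{\ell,n}}\le q_{k,n+1}\le\frac1{4\lambda}\ln\sum_\ell w_{k\ell}e^{4\lambda\psi_{\ell,n}}.\tag{21}$$

In particular, $q_{k,n+1}$ then lies between the smallest and largest entries of $\psi_n$.

**Lemma 5 (Bounded disagreement).** *For all $n$, the vectors $q_n$ and $\psi_n$ lie in $[0,H]^K$ and have oscillation at most $\omega$.*

*Proof.* We show by induction that $q_b\in[0,H]^K$ and $\operatorname{osc}(q_b)\le8\tau\alpha H$ at every multiple $b$ of $\tau$. This is clear for $b=0$.

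Step (1) preserves $[0,H]^K$ and moves each entry by at most $\alpha H$. By (21), step (2) does not enlarge the range. The oscillation therefore stays at most $10\tau\alpha H=\omega$ throughout the block.

The maps $y\mapsto Wy$ and $y\mapsto(4\lambda)^{-1}\ln(We^{4\lambda y})$ are monotone and commute with adding constants. They bound step (2) from below and above. Iterating over the block gives, entrywise,

$$W^\tau q_b-\tau\alpha H\le q_{b+\tau}\le\frac1{4\lambda}\ln(W^\tau e^{4\lambda q_b})+\tau\alpha H\le W^\tau q_b+\lambda\operatorname{osc}(q_b)^2+\tau\alpha H.$$

The last inequality uses Lemma 4 and the fact that a variance is at most a quarter of the squared range. Assumption 1 gives $\operatorname{osc}(W^\tau q_b)\le\frac12\operatorname{osc}(q_b)$. Thus

$$\operatorname{osc}(q_{b+\tau})\le(\tfrac12+\tfrac18)\operatorname{osc}(q_b)+2\tau\alpha H\le7\tau\alpha H.\qquad∎$$

Write $m_j=P_xf_j$, which is nonincreasing in $j$, and $v_j=\mathbb V_xf_j$.

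**Lemma 6 (One filter).** *With probability at least $1-2T^2e^{-\iota}$, we have $q_{k,n}\ge m_n-\zeta_\lambda$ for all $k$ and $n<T$. On the same event, for all $t<n$ and with $v=\max_{t\le j<n}v_j$,*

$$q_{k,n}\le m_t+68\lambda\alpha v+\zeta_\lambda+He^{-\alpha N_{t,n}(x)/(4K)}.\tag{22}$$

*Proof.* Define the potential

$$\Phi_\mu(y)=\frac1\mu\ln\Big(\frac1K\sum_ke^{\mu y_k}\Big).$$

It lies between the extreme entries of $y$, so $|q_{k,j}-\Phi_\mu(q_j)|\le\omega$. Since the columns of $W$ sum to one, (21) yields

$$\Phi_\lambda(q_{j+1})\ge\Phi_\lambda(\psi_j),\qquad\Phi_{4\lambda}(q_{j+1})\le\Phi_{4\lambda}(\psi_j).\tag{23}$$

Let $I_j=\{k:x_{k,j}=x\}$ and $u=\psi_j-q_j$. Then $u_k=0$ for $k\notin I_j$. For $k\in I_j$,

$$u_k=\alpha(\xi_k-d_k),\qquad\xi_k=f_j(x,s_{k,j+1})-m_j,\qquad d_k=q_{k,j}-m_j.$$

Given $\mathcal F_j$, the $\xi_k$ are independent and centered, with variance $v_j$. Also,

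$$\Phi_\mu(\psi_j)-\Phi_\mu(q_j)=\frac1\mu\ln\sum_kp_ke^{\mu u_k},\qquad p_k=\frac{e^{\mu q_{k,j}}}{\sum_\ell e^{\mu q_{\ell,j}}}\in\Big[\frac{e^{-\mu\omega}}K,\frac{e^{\mu\omega}}K\Big].\tag{24}$$

This difference is at most $\alpha H$ in absolute value. Let $\mathbb E_j$ denote expectation given $\mathcal F_j$, and set $\theta=K\lambda/100$. Then $\theta\alpha H\le1/4000$ and $3\omega+\iota/\theta\le\zeta_\lambda$.

*Step 1. The variance bonus compensates for the noise.* Take $\mu=\lambda$ in (24), and define

$$M_j=\alpha\sum_{k\in I_j}p_k\xi_k,\qquad Z_j=\frac\lambda4\Big[\sum_kp_ku_k^2-\Big(\sum_kp_ku_k\Big)^2\Big].$$

We have $|M_j|\le\alpha H$ and $0\le Z_j\le\alpha H$. Because $K\ge2$ and $\lambda\omega\le1/8$, the weights satisfy $p_k^2\le2/K^2$ and $p_k(1-p_k)\ge1/(3K)$. By independence,

$$\mathbb E_jM_j^2\le\frac{2\alpha^2v_j|I_j|}{K^2},\qquad\mathbb E_jZ_j\ge\frac\lambda4\alpha^2v_j\sum_{k\in I_j}p_k(1-p_k)\ge\frac{\lambda\alpha^2v_j|I_j|}{12K}.$$

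It follows that $2\theta^2\mathbb E_jM_j^2$ and $2\theta^2\mathbb E_jZ_j^2$ are each at most $\frac\theta2\mathbb E_jZ_j$. Hence

$$\mathbb E_je^{-\theta(M_j+Z_j)}\le1-\theta\mathbb E_jZ_j+2\theta^2\mathbb E_jM_j^2+2\theta^2\mathbb E_jZ_j^2\le1.$$

With probability at least $1-T^2e^{-\iota}$, the sum of $M_j+Z_j$ over every time interval is therefore at least $-\iota/\theta$.

*Step 2. The lower bound.* Let $j_0\le n$ be the last time with $\Phi_\lambda(q_{j_0})\ge m_{j_0}-\omega$. Such a time exists because $q_0\equiv H$. If $j_0=n$, the claim is immediate.

Otherwise $\Phi_\lambda(q_{j_0+1})\ge m_{j_0}-\omega-\alpha H\ge m_n-2\omega$. For $j_0<j<n$, all $d_k$ are negative. Thus (23), (24) and Lemma 4 give

$$\Phi_\lambda(q_{j+1})-\Phi_\lambda(q_j)\ge M_j+Z_j.$$

Summing gives $q_{k,n}\ge m_n-3\omega-\iota/\theta\ge m_n-\zeta_\lambda$.

*Step 3. The bonus is not too large.* Now take $\mu=4\lambda$ in (24), so that $1/(2K)\le p_k\le2/K$. For $k\in I_j$, let $y_k=p_k(\alpha\xi_k+8\lambda\alpha^2\xi_k^2)$. Since $8\lambda\alpha H\le0.1$, we have $|y_k|\le1.1p_k\alpha|\xi_k|$. Therefore

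$$\ln\mathbb E_je^{\theta y_k}\le8\theta\lambda\alpha^2p_kv_j+1.21\theta^2\alpha^2p_k^2v_j\le17\theta\lambda\alpha^2v_j/K.$$

By independence, the variable

$$Y_j\triangleq\sum_{k\in I_j}y_k-17\lambda\alpha^2v_j|I_j|/K$$

satisfies $\mathbb E_je^{\theta Y_j}\le1$. With probability at least $1-T^2e^{-\iota}$, its sum over every time interval is at most $\iota/\theta$.

*Step 4. The upper bound.* The rest of the argument is pathwise. For $t\le j\le n$, set

$$z_j=\Phi_{4\lambda}(q_j)-m_t-\omega-68\lambda\alpha v.$$

Suppose $j<n$ and $z_j\ge0$. Then $H\ge d_k\ge z_j+68\lambda\alpha v\ge0$ for $k\in I_j$, so $4\lambda u_k^2\le8\lambda\alpha^2\xi_k^2+\alpha d_k/2$. By (23), (24) and Lemma 4,

$$z_{j+1}\le z_j+\sum_{k\in I_j}y_k-\frac\alpha2\sum_{k\in I_j}p_kd_k\le\Big(1-\frac{\alpha|I_j|}{4K}\Big)z_j+Y_j.$$

When this recursion is unrolled, the $Y_j$ receive weights in $[0,1]$ that are nondecreasing in $j$. By summation by parts, they contribute at most $\iota/\theta$.

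If $z_j\ge0$ throughout $[t,n)$, we unroll from $z_t\le H$. Otherwise we unroll from the step after the last negative value in $[t,n)$, where $z\le\alpha H\le\omega$. In both cases,

$$z_n\le He^{-\alpha N_{t,n}(x)/(4K)}+\omega+\iota/\theta.$$

Since $q_{k,n}\le\Phi_{4\lambda}(q_n)+\omega$, this proves (22). ∎

**Proof of Lemma 1.** There are three targets, $SA$ pairs and at most $T^2$ grid points. Lemma 6 holds for all of them except with probability $6SAT^4e^{-\iota}\le\delta/2$. This gives (9).

If $N<4K\iota$, then (10) follows from $U\le H$. Otherwise, since $N\le KT$, the grid contains $\alpha=2^{-i}$ with $4K\iota/N\le\alpha<8K\iota/N$. For this step size, the exponential term in (22) is at most $He^{-\iota}\le H/N$.

For the grid index $h\in\{0,\dots,i\}$, the other two error terms are

$$a_h\triangleq\zeta_\lambda=4040\,\iota\tau\alpha H2^h,\qquad b_h\triangleq68\lambda\alpha v=\frac{1.7\,v}{2^hK\tau H}.$$

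By (4) and (22), $U_{k,n}(x)\le m_t+2a_h+b_h+H/N$ for every $h$. Since $v\le H^2$, we have $a_i\ge b_i$. Take the smallest $h$ with $a_h\ge b_h$.

If $h=0$, then $a_h\le C\iota^2K\tau H/N$. If $h>0$, then $a_h=2a_{h-1}<2b_{h-1}=4b_h$, and so

$$a_h^2\le4a_hb_h\le C\iota\alpha v/K\le C\iota^2v/N.$$

Either case gives (10). ∎

## Appendix C: Proof of Theorem 2

Let $S'=S-1$, $p=1/(10H)$ and $\varepsilon=0.1\sqrt{pS'A/(KT)}$. The hypothesis on $KT$ gives $\varepsilon\le p$.

The MDP has $S'$ *test states* with reward $0$ and one state $s^\dagger$ with reward $1$. Each test state has a secret action, chosen uniformly and independently. From a test state, an agent moves to $s^\dagger$ with probability $p+\varepsilon$ under the secret action and $p$ under any other action. It leaves $s^\dagger$ with probability $8p$ under every action. Whenever the next state is not $s^\dagger$, it is a uniformly random test state. The initial states are independent uniform test states.

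All test states have the same optimal value. By the Bellman equation, $V^\star(s^\dagger)$ exceeds it by

$$\frac1{1-\gamma+\gamma(9p+\varepsilon)}\ge\frac H2.$$

A wrong action at a test state therefore has gap at least $\gamma\varepsilon H/2\ge\varepsilon H/4$.

Let $y_n$ be the probability that a given agent is at a test state at time $n$. Then $y_0=1$ and $y_{n+1}\ge(1-2p)y_n+8p(1-y_n)$, so $y_n\ge0.8$ for all $n$.

Fix an agent $k$, a time $n<T$, a test state $s$, and the secret actions at the other test states. Let $\mathbb P_a$ be the law of the whole interaction when the secret action at $s$ is $a$. Let $\mathbb P_0$ be the law when $s$ has no secret action. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{2\varepsilon^2}p\,\mathbb E_0N_{0,T}(s,a),\qquad\text{where}\quad\sum_a\mathbb E_0N_{0,T}(s,a)\le\frac{KT}{S'}.$$

Consider the data available before the actions at time $n$, with the identity of $s_{k,n}$ hidden if it is a test state. Given these data, the hidden state is uniform under each of the laws above. Let $\varphi_a$ be the probability that agent $k$ would play $a$ if the hidden state were $s$, and set $\varphi_a=0$ if $s_{k,n}=s^\dagger$. Then $\sum_a\varphi_a\le1$ and $\mathbb P_a(x_{k,n}=(s,a))=\mathbb E_a\varphi_a/S'$. By the inequalities of Pinsker and Jensen,

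$$\frac1A\sum_a\mathbb E_a\varphi_a\le\frac1A+\sqrt{\frac{\varepsilon^2KT}{pS'A}}\le0.6.$$

Average over the other secret actions and sum over $s$. At time $n$, agent $k$ plays a secret action at a test state with probability at most $0.6$. It therefore plays a wrong action at a test state with probability at least $0.2$. Hence, for some choice of the secret actions,

$$\mathbb E\,\mathrm{Regret}(T)\ge HT\cdot0.2\cdot\frac{\varepsilon H}4=\frac1{200}\sqrt{\frac{S'AH^3T}{10K}}\ge10^{-3}\sqrt{\frac{SAH^3T}K}.\qquad∎$$
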